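# On Which Feasible Sets Does the Cone Partitioning Algorithm Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone partitioning algorithm with pure ω-subdivisions is known to converge on polytopes. It is defined on any compact set over whose conical sections linear functions can be maximized, and we study it in that generality. For a convex body of dimension $n\ge3$, we show that the algorithm is finite for every apex, initial cone, objective and tolerance $\varepsilon>0$ if and only if the body is a polytope. It can even fail to maximize the Euclidean norm on a ball. On every convex body, however, it converges for almost every apex and initial cone. For general compact sets we give a sufficient condition for convergence, which covers bounded mixed-integer linear sets. We also give a necessary and sufficient condition for the finiteness of all runs with $\varepsilon>0$ and finitely many incumbent changes. Finally, a rule that prefers old edges is shown to be finite on every compact set when $\varepsilon>0$.

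**Key words:** Cone partitioning, ω-Subdivision, Quasiconcave minimization, Calmness, Shadow boundary

## 1. Introduction

This paper is about the problem

$$(CP)\qquad \min\{f(x)\mid x\in K^0\cap S\},$$

where $S\subset\mathbb R^n$ is compact, $K^0$ is a cone with apex $O$ and $n$ independent edges, and $f$ is continuous and quasiconcave on $K^0$.

Conical algorithms go back to Tuy [18], and their partitioning form to Bali [1] and Zwart [21]. Each cone is tested by maximizing a linear function over its feasible part, and is then split through the maximizer ω. For a long time, convergence could be guaranteed only by adding bisections (Tuy [19]). Jaumard and Meyer [9, 10] and Locatelli [14] showed that bisections are unnecessary on a polytope, and Kuno and Ishihama [13] gave another proof. The analogous theorem for the simplicial algorithm is due to Locatelli and Raber [15]; see also Kuno and Buckland [12]. Nonlinear constraints have been handled by changing the method, for instance by outer approximation (Horst, Thoai and Benson [7]) or by a modified subdivision rule (Raber [16]). General background can be found in Horst and Tuy [8].

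The proof in [9] uses the feasible set through a supporting hyperplane $\hat H$ obtained by duality. Its normal is bounded because $O$ is an interior point. Neither fact requires polyhedrality, which raises the question of what the algorithm really needs from $S$. Assuming that the subproblems are solved exactly, we obtain the following answers.

1. A linear error bound for the intersections of $S$ with cones is sufficient for convergence (Theorem 4). It holds for finite unions of polytopes, wherever the apex lies.
2. For runs with $\varepsilon>0$ and finitely many incumbent changes, the exact condition is calmness of certain subproblems. For convex $S$, it says that $\hat H$ exists for each of them; no uniform bound is needed (Theorem 7).
3. In dimension $n\ge3$, every convex body other than a polytope defeats the algorithm for some exterior apex, initial cone and strictly concave quadratic objective (Theorem 9).
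4. For a given convex body, the apexes and initial cones that allow a failure form a null set (Theorem 12).
5. For $\varepsilon>0$, another choice of the subdivision point gives finiteness on every compact set, still without bisections (Theorem 14).

Since $\hat H$ may not exist, we work in the primal space. Separating the edges that are eventually fixed from the others is an idea found in [14, 15]. Calmness and its link with exact penalties are classical (see Burke [4]), as are error bounds for intersections [2, 6]. Our starting point is that a branch that fails to converge generates by itself an arbitrarily large penalty for leaving its fixed face.

Sections 2 and 3 describe the algorithm on a compact set. Section 4 contains the convergence criteria, Section 5 the results on convex bodies, and Section 6 the modified rule. Section 7 concludes.

## 2. Basic operations

We take $O$ as the origin. Unless stated otherwise, a *cone* has apex $O$ and linearly independent edges. A *convex body* is a compact convex set with nonempty interior, and $d$ denotes Euclidean distance.

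### 2.1. INITIAL DATA

We are given $\varepsilon\ge0$ and a feasible point $\bar x^0$. As in [9], this point is at least as good as the farthest feasible point on each edge of $K^0$ that meets $S$. We assume that $f\ge f(\bar x^0)-\varepsilon$ near $O$ in $K^0$. This holds in the setting of [9], and whenever $f(O)>f(\bar x^0)-\varepsilon$. We also fix a compact convex set $C$ whose interior contains $O$ and $K^0\cap S$. All data below are understood to satisfy these conditions.

### 2.2. γ-EXTENSIONS

For a level $\gamma\le f(\bar x^0)-\varepsilon$ and $x\in K^0$, let

$$g_\gamma(x)=\inf\{t>0\mid x/t\in C,\ f(x/t)\ge\gamma\}.$$

This function is finite, convex, positively homogeneous and positive outside $O$. It does not increase when γ decreases. The γ-extension along $u$ is $u/g_\gamma(u)$.

Let $K\subseteq K^0$ be a cone with γ-extensions $y^1,\dots,y^n$ on its edges. We write $\ell_{K,\gamma}$ for the linear function equal to 1 at these points.

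**PROPOSITION 1.**

(a) *$g_\gamma\le\ell_{K,\gamma}$ on $K$, with equality on the edges.*

(b) *If $K'\subseteq K$ and $\gamma'\le\gamma$, then $\ell_{K',\gamma'}\le\ell_{K,\gamma}$ on $K'$.*

(c) *There is $\eta\in[0,1)$, positive if $\varepsilon>0$, such that $g_\gamma(x)\le1-\eta$ whenever $x$ is feasible and $\gamma\le f(x)-\varepsilon$.*

*Proof.* Part (a) follows from sublinearity. It gives (b) on the edges of $K'$, and hence on $K'$. In (c), take $\eta=0$ if $\varepsilon=0$. Otherwise, compactness and uniform continuity give $\eta>0$ such that $x/(1-\eta)\in C$ and $f(x/(1-\eta))\ge f(x)-\varepsilon$ for all feasible $x$. □

### 2.3. DELETION TEST

A cone is tested by solving

$$SP(K,\gamma)\qquad \tilde\rho=\max\{\ell_{K,\gamma}(x)\mid x\in K\cap S\}.$$

We denote an optimal solution by $\tilde\omega$. If the problem is infeasible or $\tilde\rho\le1$, then $f\ge\gamma$ on $K\cap S$, and $K$ is deleted.

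In this notation, the hyperplane $\hat H=\{x\mid\hat\alpha x=1\}$ of [9] satisfies

$$\hat\alpha x\le1\ \text{ for all }x\in S,\qquad \hat\alpha y^j\ge1/\tilde\rho\ \text{ for all }j.\tag{1}$$

### 2.4. ω-SUBDIVISION

Write $\tilde\omega=\sum_j\tilde\lambda_jy^j$. For each $j$ with $\tilde\lambda_j>0$, the $j$th *subcone* is obtained by replacing the $j$th edge with the halfline through $\tilde\omega$. A point $\sum_j\lambda_jy^j$ of $K$ belongs to every subcone whose index minimizes $\lambda_j/\tilde\lambda_j$.

## 3. Cone partitioning algorithm

The following is the algorithm of [9] with $S$ in place of a polyhedron. We reorder the steps so that $\tilde\omega(K^0)$ is also a candidate for the incumbent. Ties are broken arbitrarily.

**CPω algorithm**

*Step 1 (initialization).* Set $\bar x=\bar x^0$, $\mathcal P=\{K^0\}$ and $\mathcal L=\emptyset$.

*Step 2 (deletion test).* Solve $SP(K,f(\bar x)-\varepsilon)$ for each $K\in\mathcal P$. Add the undeleted cones to $\mathcal L$.

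*Step 3 (incumbent).* If the best of the new points $\tilde\omega(K)$ is strictly better than $\bar x$, it becomes $\bar x$.

*Step 4 (stopping test).* If $\mathcal L=\emptyset$, return $\bar x$.

*Step 5 (subdivision).* Remove from $\mathcal L$ a cone with largest $\tilde\rho$. Let $\mathcal P$ be the set of its subcones, and go to Step 2.

A returned point is ε-optimal by Section 2.3. We say that a run *converges* if it stops, or if $\varepsilon=0$ and the incumbent values tend to the optimal value.

A subdivision point is the farthest point of $S$ on its halfline. Hence Section 2.1, Step 3 and Proposition 1(c) show that, if $K$ is tested at level γ,

$$g_\gamma(x)\le1-\eta\quad\text{for every }x\in S\text{ on an edge of }K.\tag{2}$$

## 4. Convergence

### 4.1. INFINITE BRANCHES

A *branch* is an infinite sequence $K_1,K_2,\dots$ of generated cones, each a subcone of the preceding one. Let $\gamma_k,g_k,\ell_k,\rho_k,\omega^k$ be the level, gauge, linear function, optimal value and subdivision point of $K_k$.

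Call an index $j$ *moving* if the $j$th edge is replaced infinitely often, and *fixed* otherwise. At least one index is moving. After discarding finitely many cones, we may assume that the fixed edges are never replaced. They span a common face $F$ of all the $K_k$, with $F=\{O\}$ if there are none.

Put $\varphi_k=\ell_{K_1,\gamma_k}$. On $K_1$, these functions decrease to a linear function φ. Moreover $\ell_k\le\varphi_k$ on $K_k$, with equality on $F$.

The next result does not use the optimality of $\omega^k$.

**PROPOSITION 2.** *Suppose that, for some $\delta>0$,*

$$\ell_k(\omega^k)\ge g_{k+1}(\omega^k)+\delta\quad\text{for all }k.\tag{3}$$

*Then:*

(i) *no $\omega^k$ belongs to $F$;*

(ii) *every cluster point $z$ of $\{\omega^k\}$ belongs to $S\cap F$ and satisfies $\varphi(z)\ge\liminf\ell_k(\omega^k)>0$;*

(iii) *for every $M>0$ and all large $k$, we have $\ell_k(x)\le\varphi_k(x)-M\,d(x,F)$ on $K_k$.*

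*Proof.* The edge replaced in $K_k$ is moving, and $\omega^k$ has a positive coordinate on it. This proves (i).

Use the unit edge vectors of $K_1$ as a basis, and let $h(x)$ be the sum of the moving coordinates of $x$. Then $h$ is linear, vanishes on $F$, and satisfies $h\ge d(\cdot,F)$ on $K_1$. Choose $c>0$ with $ch\le\delta$ on $S\cap K_1$. If an edge of $K_k$ passes through $\omega^s$ with $s<k$, then

$$\ell_k(\omega^s)=g_k(\omega^s)\le\ell_s(\omega^s)-\delta.\tag{4}$$

We claim that, for every integer $q\ge0$,

$$\ell_k\le\varphi_1-qch\quad\text{on }K_k\text{ for all large }k.\tag{5}$$

This is clear for $q=0$. Suppose that it holds for $q$ and all $k\ge k_0$. For large $k$, each moving edge of $K_k$ passes through some $\omega^s$ with $k_0\le s<k$. By (4),

$$\ell_k(\omega^s)\le\varphi_1(\omega^s)-qch(\omega^s)-\delta\le\varphi_1(\omega^s)-(q+1)ch(\omega^s).$$

On the fixed edges, $h=0$ and $\ell_k\le\varphi_1$. The inequality for $q+1$ thus holds on all edges, and therefore on $K_k$.

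Since $\ell_k(\omega^k)\ge0$ and $S$ is bounded, (5) gives $h(\omega^k)\to0$. Together with $\varphi_k(\omega^k)\ge\ell_k(\omega^k)\ge\delta$, this proves (ii).

Given $M$, choose $k_0$ such that $Mh(\omega^s)\le\delta/2$ and $|\varphi_s-\varphi_k|\le\delta/2$ on $S$ for all $s,k\ge k_0$. For large $k$, each moving edge of $K_k$ passes through some $\omega^s$ with $s\ge k_0$, and (4) gives

$$\ell_k(\omega^s)\le\varphi_s(\omega^s)-\delta\le\varphi_k(\omega^s)-Mh(\omega^s).$$

Hence $\ell_k\le\varphi_k-Mh$ on all edges of $K_k$, which proves (iii). □

By Proposition 1(b), $\rho_k$ decreases to a limit $\rho^*\ge1$. Call the branch *persistent* if $\varepsilon>0$ or $\rho^*>1$. By (2), a persistent branch satisfies (3) with

$$\delta=\rho^*-(1-\eta)>0.\tag{6}$$

**COROLLARY 3.** *On a persistent branch, there is no $M\ge0$ such that*

$$\varphi_k(x)\le\max_{S\cap F}\varphi_k+M\,d(x,F)\quad\text{for all }k\text{ and all }x\in S.$$

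*Proof.* We have $\max_{S\cap F}\varphi_k\le\rho_k$. If such an $M$ existed, Proposition 2(iii) applied with $M+1$ would give $\rho_k\le\rho_k-d(\omega^k,F)$ for large $k$. This contradicts Proposition 2(i). □

### 4.2. A SUFFICIENT CONDITION

We say that $S$ is *regular along* a cone $F$ if $S\cap F=\emptyset$, or if there is $M$ such that

$$d(x,S\cap F)\le M\,d(x,F)\quad\text{for all }x\in S.$$

**THEOREM 4.** *If $S$ is regular along every cone with apex $O$, then the CPω algorithm converges for every $\varepsilon\ge0$.*

We first reduce the statement to one about branches.

**PROPOSITION 5.** *A run without a persistent branch converges.*

*Proof.* If $\varepsilon>0$, the run is finite by König's lemma.

Suppose that $\varepsilon=0$ and that the run is infinite. For each $t>1$, the generated cones with $\tilde\rho\ge t$ form a subtree, which is finite by the same lemma. The values $\tilde\rho^k$ selected in Step 5 therefore tend to 1.

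Let $\bar f^*$ be the limit of the incumbent values, and let $x$ be feasible. At iteration $k$, the point $x$ lies in a deleted cone or in a cone of $\mathcal L$. In both cases $g_\gamma(x)\le\tilde\rho^k$ for some level $\gamma\ge\bar f^*$, so $f(x/\tilde\rho^k)\ge\bar f^*$. In the limit, $f(x)\ge\bar f^*$. □

*Proof of Theorem 4.* On a persistent branch, $S\cap F$ is nonempty and the norms $\|\varphi_k\|$ are bounded. We also have

$$\varphi_k(x)\le\max_{S\cap F}\varphi_k+\|\varphi_k\|\,d(x,S\cap F).$$

Regularity along $F$ thus contradicts Corollary 3, and Proposition 5 applies. □

**COROLLARY 6.** *The algorithm converges if $S$ is a finite union of sets of the following two kinds:*

(a) *polytopes, in any position;*

(b) *sets $\{x\mid p(x)\le1\}$, where $p$ is Lipschitz, positively homogeneous and positive outside $O$.*

*Proof.* Regularity passes to finite unions, because a compact piece that misses $F$ is at positive distance from it. For a polytope, regularity follows from Hoffman's error bound [6].

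In case (b), let $L$ be the Lipschitz constant. Let $x$ be a point of the set, $x'$ its projection on $F$, and $t=\|x-x'\|$. Then $x'/(1+Lt)$ belongs both to the set and to $F$, and its distance to $x$ is at most $(1+L\|x\|)t$. □

Unions of kind (a) include all bounded sets defined by mixed-integer linear or linear complementarity constraints. Kind (b) includes all convex bodies with $O$ in their interior.

### 4.3. A NECESSARY AND SUFFICIENT CONDITION

A *frame* consists of linearly independent vectors $y^1,\dots,y^r$, with $r<n$, such that no halfline $\{ty^j\mid t\ge1\}$ meets $S$ and

$$\rho:=\max_{S\cap F}\varphi\ge1.$$

Here $F=\operatorname{cone}\{y^1,\dots,y^r\}$, and φ is a linear function with $\varphi(y^j)=1$ for all $j$. The frame is *calm* if, for some $M\ge0$,

$$\varphi(x)\le\rho+M\,d(x,F)\quad\text{for all }x\in S.\tag{7}$$

This property does not depend on how φ is extended beyond the span of $F$.

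**THEOREM 7.** *Fix a compact set $S$ and the apex $O$. The following are equivalent.*

(a) *For all $K^0,f,\bar x^0,C$ and all $\varepsilon>0$, every run with finitely many incumbent changes is finite.*

(b) *Every frame is calm.*

*If $S$ is convex, they are also equivalent to:*

(c) *For every frame, there is $\hat\alpha$ satisfying (1) with $\tilde\rho=\rho$.*

*Proof.* (b) ⇒ (a). An infinite run has a persistent branch, on which we may assume that the level is constant. By (2) and Proposition 2(ii), the extensions along its fixed edges form a frame. By Corollary 3, this frame is not calm.

(a) ⇒ (b). Suppose that some frame is not calm, and choose one with $r$ minimal. There are points $x^k\in S$ such that

$$\varphi(x^k)>\rho+kd_k,\qquad d_k=d(x^k,F).\tag{8}$$

Necessarily $d_k>0$ and $d_k\to0$. Write $x^k=\sum_{j\le r}\lambda_j^ky^j+w^k$ with $w^k$ orthogonal to $F$, so that $\|w^k\|\le d_k$. We claim that

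$$\lambda_j^k/d_k\to+\infty\qquad(j=1,\dots,r).\tag{9}$$

Otherwise, for some $j$ and along a subsequence, the projection of $x^k$ on $F$ has $j$th coordinate $O(d_k)$. Then $x^k$ is within $O(d_k)$ of the face spanned by the other $r-1$ vectors. A cluster point lies in that face and in $S$, and satisfies $\varphi\ge\rho$. These $r-1$ vectors therefore form a frame with the same ρ. By (8) it is not calm, contrary to minimality.

Complete the frame to a basis with vectors orthogonal to $F$. After choosing their signs and passing to a subsequence, we may assume that all $x^k$ lie in $K^0=\operatorname{cone}\{y^1,\dots,y^n\}$. Let $\lambda_i(x)$ denote the coordinates in this basis.

Choose $\beta\in(0,1)$ such that $ty^j\notin S$ for $t\ge\beta$ and $j\le r$. By compactness, there is $N>0$ such that

$$c_j(x):=\lambda_j(x)-N\sum_{i\ne j}\lambda_i(x)\le\beta\quad\text{on }K^0\cap S\qquad(j\le r).$$

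Take $f=\min\{0,\beta-c_1,\dots,\beta-c_r\}$ and $\varepsilon=1-\beta$, and let $C$ contain $y^1,\dots,y^r$. Then $f$ vanishes at $O$ and on the feasible set. The incumbent never changes, and the extensions along the edges of $F$ are always $y^1,\dots,y^r$.

Call a generated cone *critical* if it has $F$ as a face and contains infinitely many $x^k$. The cone $K^0$ is critical. In the basis of extensions of a critical cone $K$, the coordinates of $x^k$ are $\lambda_j^k+O(d_k)$ for $j\le r$ and $O(d_k)$ for $j>r$. By (8), $\tilde\rho(K)>\rho\ge1$. Thus $K$ is not deleted, and $\tilde\omega(K)\notin F$.

By (9) and the ratio rule of Section 2.4, all but finitely many of the points $x^k$ in $K$ lie in subcones of index $j>r$. One of these subcones is therefore critical. Hence $\mathcal L$ contains a critical cone at every stopping test, and (a) fails.

(b) ⇔ (c) for convex $S$. Given $\hat\alpha$, the form $\nu=\varphi-\rho\hat\alpha$ is nonpositive on $F$, so (7) holds with $M=\|\nu\|$. Conversely, $d(x,F)$ is the maximum of $\nu x$ over the forms ν with $\|\nu\|\le1$ that are nonpositive on $F$. By (7) and the minimax theorem, one such form satisfies $\varphi-M\nu\le\rho$ on $S$. Take $\hat\alpha=(\varphi-M\nu)/\rho$. □

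Suppose that Step 3 accepts only improvements larger than $\varepsilon/2$. Then the incumbent changes finitely often, and (2) holds with the η that corresponds to $\varepsilon/2$. For this variant, calmness of all frames is necessary and sufficient for all runs with $\varepsilon>0$ to be finite.

## 5. Convex feasible sets

### 5.1. FAILURE ON EVERY NONPOLYHEDRAL BODY

We use a theorem of Klee [11]: a convex body in $\mathbb R^n$, $n\ge3$, is a polytope if all its two-dimensional projections are polygons.

**PROPOSITION 8.** *Let $S\subset\mathbb R^n$, $n\ge3$, be a convex body that is not a polytope. There are affine functions $a,b$ with independent linear parts, and points $x^k\in S$, such that*

$$b\ge0\text{ on }S,\qquad a\le0\text{ on }S\cap\{b=0\},\qquad b(x^k)>0,\qquad a(x^k)/b(x^k)\to+\infty.$$

*Proof.* By Klee's theorem, it suffices to treat a planar convex body $B$ with infinitely many extreme points. After a translation, there are extreme points $p^k\ne0$ with $p^k\to0$ and $p^k/\|p^k\|\to e$.

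The halfline $\mathbb R_+e$ misses $\operatorname{int}B$, since otherwise $p^k$ would be interior for large $k$. Separation gives a linear form $b\ne0$ with $b\ge0$ on $B$ and $b(e)\le0$. As $b(p^k)\ge0$, we have $b(e)=0$.

Suppose that $te\in B$ for some $t>0$, and take $q\in\operatorname{int}B$. For large $k$, the point $p^k$ lies in the triangle with vertices $0,te,q$ and is not one of these vertices. This contradicts extremality.

Hence any linear form $a$ with $a(e)=1$ is nonpositive on $B\cap\{b=0\}$. Finally, $a(p^k)/\|p^k\|\to1$ and $b(p^k)/\|p^k\|\to0$, which gives the last two properties for large $k$. □

**THEOREM 9.** *Every convex body in $\mathbb R^n$, $n\ge3$, that is not a polytope has a nonsingular affine image $S\subset\mathbb R^n_+\setminus\{O\}$ with the following property. Let $K^0=\mathbb R^n_+$ and $f(x)=-\|x\|^2$, and let $C$ contain the ball of radius $n$ about $O$. For all sufficiently small $\varepsilon\ge0$, every run is infinite, and no cluster point of the subdivision points is optimal.*

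*Proof.* Put $m=n-1\ge2$. With $a,b$ as in Proposition 8, choose affine coordinates ξ such that $a=\xi_1+\dots+\xi_m$ and $b=\xi_n$. Let $S$ be the image of the body under

$$x=c+\sigma\xi,\qquad c=(1,\dots,1,0),$$

where $\sigma>0$ is small, and write $s(x)=x_1+\dots+x_m$. On $S$ we have $x_n\ge0$ and $x_j\ge1/2$ for $j\le m$. Moreover $s\le m$ on $S\cap\{x_n=0\}$, and there are points $x^k\in S$ with

$$x_n^k>0,\qquad x_n^k\to0,\qquad (s(x^k)-m)/x_n^k\to+\infty.\tag{10}$$

Let $0\le\varepsilon\le\varepsilon_0$, and put $R_-=\min_S\|x\|$ and $R_+=(\max_S\|x\|^2+\varepsilon_0)^{1/2}$. For $j\le m$, define $\psi_j(x)=\sum_{i=1}^nx_i-x_j/4$. As σ and $\varepsilon_0$ tend to 0, the set $S$ shrinks to $c$ and $R_\pm\to\sqrt m$. Since $\sqrt m<\psi_j(c)=m-1/4$, we can fix σ and $\varepsilon_0$ so that

$$\|x\|\le\psi_j(x)\le m-\tfrac18\ \text{ on }S,\qquad \max\Big\{1,\frac{m-1/8}{R_-}\Big\}<\frac m{R_+}.\tag{11}$$

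Every gauge used in the run is then of the form $\|x\|/R$ with $R\in[R_-,R_+]$.

Let $e^1,\dots,e^n$ be the unit vectors. Call $\operatorname{cone}\{e^1,\dots,e^m,v\}$ a *main cone* if $v=e^n$, or if $v\in S$ and $v_n>0$. Its linear function is $\ell=(s+\beta x_n)/R$ for some real β. By (10), for large $k$ the point $x^k$ lies in this cone and satisfies $\ell(x^k)>m/R$. Hence

$$\tilde\rho>m/R\ge m/R_+>1\qquad\text{and}\qquad\tilde\omega_n>0.$$

So a main cone is never deleted, and exactly one of its subcones is a main cone.

In any other subcone, some $e^j$ with $j\le m$ has been replaced. Each edge of this subcone passes through a point of $S$ or through some $e^i$ with $i\ne j$. Thus $R\ell\le\psi_j$ on the edges, and hence on the subcone. It follows that $\tilde\rho\le(m-1/8)/R_-$.

By (11), Step 5 always selects the main cone. The run is infinite, and the main cones form a persistent branch. By Proposition 2(ii), all cluster points of the subdivision points lie in $\{x_n=0\}$.

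Finally, $\|x\|^2=m+2\sigma a+O(\sigma^2)$ uniformly on $S$. We have $a\le0$ where $x_n=0$, whereas $a$ is positive somewhere on the body. For small σ, no point with $x_n=0$ is optimal. □

The algorithm is invariant under affine changes of coordinates. Theorem 9 and Corollary 6 therefore give the following characterization.

**COROLLARY 10.** *Let $S\subset\mathbb R^n$, $n\ge3$, be a convex body. The CPω algorithm is finite for all choices of $O,K^0,f,\bar x^0,C$ and $\varepsilon>0$ if and only if $S$ is a polytope.*

In the plane, the algorithm converges on every compact set. Indeed, the fixed face of a persistent branch would be a single edge, and Proposition 2(ii) would contradict (2) and (6).

The failure in Theorem 9 can also affect the incumbent.

**EXAMPLE 11.** Let $S\subset\mathbb R^3$ be the ball of centre $(1,1,\sigma)$ and radius σ. This is an instance of the construction above. Its unique point $x^*$ of largest norm is a multiple of its centre. We show that, for small σ and $\varepsilon\le\varepsilon_0$, the incumbent value stays bounded away from the optimum unless $\bar x^0=x^*$.

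The first subdivision point is $\omega^1=(1,1,\sigma)+\sigma(1,1,1)/\sqrt3$. In the second main cone,

$$\beta=(\|\omega^1\|-s(\omega^1))/\omega^1_3,$$

which tends to $-\infty$ as $\sigma\to0$. The maximizer of $s+\beta x_3$ on the ball is

$$\omega^2=(1,1,\sigma)+\sigma(1,1,\beta)/\sqrt{2+\beta^2}.$$

The points $\omega^1,x^*,\omega^2$ lie in the plane $x_1=x_2$. Their ratios $x_3/x_1$ are, respectively,

$$\sigma(1+1/\sqrt3)+o(\sigma),\qquad\sigma,\qquad o(\sigma).\tag{12}$$

In particular, $\omega^2$ lies in the second main cone and is its subdivision point.

By (12), $x^*$ lies in neither of the two non-main subcones of $K^0$. Nor does it lie in the third main cone, which is closed and contains all cones generated later. Only the two non-main subcones of the second main cone remain to be examined.

Both have the face $\operatorname{cone}\{\omega^1,\omega^2\}$, which contains $x^*$ in its relative interior. Within the plane of this face, the gradient of $\ell$ bisects the angle between $\omega^1$ and $\omega^2$. If $x^*$ maximized $\ell$, this gradient would be normal to the ball at $x^*$, and so parallel to $x^*$. But (12) shows that $x^*$ does not bisect the angle.

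Thus all computed points lie in a compact subset of $S\setminus\{x^*\}$. This subset does not depend on ε, since $R$ only rescales the subproblems. For small ε, the algorithm never finds an ε-optimal point.

### 5.2. CONVERGENCE FROM ALMOST EVERY INITIAL CONE

In these examples, a face of $K^0$ touches $S$. One might expect the algorithm to create harmful tangencies of its own, because it puts new edges through boundary points of $S$. Generically, it does not.

**THEOREM 12.** *Let $S\subset\mathbb R^n$ be a convex body. For Lebesgue almost every choice of the apex $O$ and of the edge directions $u^1,\dots,u^n$ of $K^0$, the CPω algorithm converges for all $f,\bar x^0,C$ and $\varepsilon\ge0$.*

We use the theorem on sharp shadow boundaries of Ewald, Larman and Rogers [5] and Zalgaller [20]; see also [17, Section 2.3]. It states the following. If $B\subset\mathbb R^n$ is a convex body and $1\le r<n$, then for almost every $r$-dimensional linear subspace $V$, no translate of $V$ that misses $\operatorname{int}B$ contains two points of $B$.

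Let $\hat S=\{t(x,1)\mid x\in S,\ t\ge0\}\subset\mathbb R^{n+1}$. Call a linear subspace $V$ of $\mathbb R^{n+1}$ *singular* if there is a linear hyperplane $H\supseteq V$ that misses $\operatorname{int}\hat S$ and satisfies

$$V\cap\operatorname{span}(H\cap\hat S)\ne\{0\}.$$

**PROPOSITION 13.** *For $1\le r\le n$, almost no $r$-dimensional subspace is singular.*

*Proof.* The singular subspaces form a σ-compact, hence measurable, set.

Those with $V\cap\hat S\ne\{0\}$ correspond to affine flats that meet $S$ but not its interior. For each direction space, such flats correspond to boundary points of the projection of $S$ along that space. They therefore form a null set.

Now let $V$ be singular with $V\cap\hat S=\{0\}$. Then $V\ne H$, so $r<n$, and there are distinct $y,y'\in H\cap\hat S$ with $y-y'\in V$. Let $W$ be the open set of unit linear forms that are positive on $\hat S\setminus\{0\}$. If $w\in W$ vanishes on $V$, we may scale $y$ and $y'$ so that $w(y)=w(y')=1$. Then $y+V$ contains two points of the $n$-dimensional convex body $\hat S\cap\{w=1\}$ and misses its relative interior.

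By the quoted theorem, for each $w\in W$ such subspaces $V$ form a null set among the $r$-dimensional subspaces of $\ker w$. On the other hand, separation shows that for each such $V$, the set $W$ contains a nonempty open subset of the unit sphere of $V^\perp$. The result follows from Fubini's theorem for the rotation-invariant measure on the pairs $(V,w)$ with $w\in V^\perp$. □

*Proof of Theorem 12.* For each proper subset $J$ of $\{1,\dots,n\}$, let $V_J$ be spanned by $(O,1)$ and the vectors $(u^j,0)$, $j\in J$. The map from the initial data to $V_J$ is a submersion. By Proposition 13, for almost all initial data no $V_J$ is singular. Fix such data, take $O$ as the origin, and suppose that there is a persistent branch with fixed face $F$.

Suppose first that $F$ contains the centre $v$ of a ball of radius $\tau>0$ contained in $S$. For $x\in S$, let $x'$ be its projection on $F$ and let $t=\|x-x'\|$. The point $(\tau x'+tv)/(\tau+t)$ belongs to $F$. It is also a convex combination of $x$ and a point of the ball, so it belongs to $S$. Its distance to $x$ is at most $(1+\|v-x\|/\tau)t$. Thus $S$ is regular along $F$, which contradicts Corollary 3 as in the proof of Theorem 4.

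Hence $F$ misses $\operatorname{int}S$, and some linear form $\nu\ne0$ is nonpositive on $S$ and nonnegative on $F$. By Proposition 2(ii), there is $z\in S\cap F$ with $\varphi(z)\ge\rho^*$. Each edge of $F$ is an edge of $K^0$ or passes through an earlier subdivision point. We can therefore write

$$z=\sum_i\mu_ip^i+\sum_{j\in J}\lambda_ju^j,\qquad\mu_i\ge0,\quad\lambda_j>0,$$

where the points $p^i\in S$ and the vectors $u^j$ lie on edges of $F$, and $|J|<n$.

The form ν vanishes on $S\cap F$, hence at $z$ and at each $p^i$. It follows that it vanishes at $u^j$ for $j\in J$. The hyperplane $H=\{(x,t)\mid\nu x=0\}$ thus contains $V_J$, and it misses $\operatorname{int}\hat S$. The vector

$$(z,1)-\sum_i\mu_i(p^i,1)=\Big(\sum_{j\in J}\lambda_ju^j,\ 1-\sum_i\mu_i\Big)$$

belongs to $V_J\cap\operatorname{span}(H\cap\hat S)$, so it is zero. Hence $z$ is a convex combination of the $p^i$. By (2) and (6), $\varphi(z)\le1-\eta<\rho^*$, a contradiction. Proposition 5 completes the proof. □

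## 6. A rule that is finite on every compact set

The failures above occur because the fixed face contains a feasible point that prevents deletion, but a slightly better point outside that face is always chosen. This suggests a priority rule in the spirit of Bland [3].

Order the edges of each cone by age. The edges of $K^0$ come first, in a fixed order, and the others follow in order of creation. Let $F_i$ be the face spanned by the first $i$ edges. Replace Step 2 by the following.

*Step 2′.* For each $K\in\mathcal P$, put $\gamma=f(\bar x)-\varepsilon$ and

$$T=\{x\in K\cap S\mid\ell_{K,\gamma}(x)\ge1\}.$$

If $T=\emptyset$, delete $K$. Otherwise take the smallest $i$ with $T\cap F_i\ne\emptyset$, let $\tilde\omega(K)$ be any point of $T\cap F_i$, and add $K$ to $\mathcal L$.

Step 5 may now select any cone. If $\tilde\omega$ lies on an edge, that edge counts as replaced. Each cone requires at most $n$ feasibility problems and no optimization.

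**THEOREM 14.** *For every compact set $S$ and every $\varepsilon>0$, the modified algorithm stops with an ε-optimal solution.*

*Proof.* Deletions are valid by Proposition 1(a). An infinite run would have a branch, and by Proposition 1(c) this branch satisfies (3) with $\delta=\eta$. Proposition 2(ii) gives $z\in S\cap F$ with $\varphi(z)\ge1$. Hence $\ell_k(z)=\varphi_k(z)\ge1$ for all $k$.

For large $k$, every fixed edge is older than every moving edge, so $F$ is one of the faces $F_i$ of $K_k$. Step 2′ then chooses $\omega^k$ in $F$, contrary to Proposition 2(i). □

## 7. Conclusion

Among convex bodies of dimension at least three, polytopes are exactly those on which pure ω-subdivision converges for all initial data. On any other body, failure is confined to a null set of apexes and initial cones. It is avoided by an interior apex or, when $\varepsilon>0$, by preferring old edges. Convexity itself is not needed, as the case of finite unions of polytopes shows.

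For a fixed apex, calmness of all frames is necessary for convergence with all data, and regularity along all cones is sufficient. When $\varepsilon>0$, we have proved that calmness is sufficient only for runs with finitely many incumbent changes. We do not know whether it suffices for the remaining runs of the unmodified algorithm.

## References

1. Bali, S. (1973), *Minimization of a Concave Function on a Bounded Convex Polyhedron*, Ph.D. Thesis, University of California at Los Angeles.
2. Bauschke, H.H. and Borwein, J.M. (1996), On projection algorithms for solving convex feasibility problems, *SIAM Review* 38: 367–426.
3. Bland, R.G. (1977), New finite pivoting rules for the simplex method, *Mathematics of Operations Research* 2: 103–107.
4. Burke, J.V. (1991), Calmness and exact penalization, *SIAM Journal on Control and Optimization* 29: 493–497.
5. Ewald, G., Larman, D.G. and Rogers, C.A. (1970), The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* 17: 1–20.
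6. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49: 263–265.
7. Horst, R., Thoai, N.V. and Benson, H.P. (1991), Concave minimization via conical partitions and polyhedral outer approximation, *Mathematical Programming* 50: 259–274.
8. Horst, R. and Tuy, H. (1993), *Global Optimization (Deterministic Approaches)*, 2nd edn., Springer, Berlin.
9. Jaumard, B. and Meyer, C. (1998), A simplified convergence proof for the cone partitioning algorithm, *Journal of Global Optimization* 13: 407–416.
10. Jaumard, B. and Meyer, C. (2001), On the convergence of cone splitting algorithms with ω-subdivisions, *Journal of Optimization Theory and Applications* 110: 119–144.
11. Klee, V. (1959), Some characterizations of convex polyhedra, *Acta Mathematica* 102: 79–107.
12. Kuno, T. and Buckland, P.E.K. (2012), A convergent simplicial algorithm with ω-subdivision and ω-bisection strategies, *Journal of Global Optimization* 52: 371–390.
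13. Kuno, T. and Ishihama, T. (2015), A convergent conical algorithm with ω-bisection for concave minimization, *Journal of Global Optimization* 61: 203–220.
14. Locatelli, M. (1999), Finiteness of conical algorithms with ω-subdivisions, *Mathematical Programming* 85: 593–616.
15. Locatelli, M. and Raber, U. (2000), On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions, *Journal of Optimization Theory and Applications* 107: 69–79.
16. Raber, U. (1999), *Nonconvex All-Quadratic Global Optimization Problems: Solution Methods, Application and Related Topics*, Dissertation, Universität Trier.
17. Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn., Cambridge University Press.
18. Tuy, H. (1964), Concave programming under linear constraints, *Soviet Mathematics* 5: 1437–1440.
19. Tuy, H. (1991), Normal conical algorithm for concave minimization over polytopes, *Mathematical Programming* 51: 229–245.
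20. Zalgaller, V.A. (1972), On k-dimensional directions singular for a convex body F in Rⁿ, *Zapiski Nauchnykh Seminarov LOMI* 27: 67–72.
21. Zwart, P.B. (1974), Global maximization of a convex function with linear inequality constraints, *Operations Research* 22: 602–609.
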